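# Recovering Molecular Energy Landscapes from Their Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard datasets for molecular generation consist of relaxed structures. These locate minima of an energy, but their frequencies carry no thermodynamic information, so a calibrated energy appears to require labels or thermal samples. We prove that the positions of the minima are enough. Consider an energy model that is linear in $m$ parameters, has piecewise algebraic features, and satisfies a local expressivity condition. For almost every energy in the model, *any* $m-1$ relaxed structures that the model distinguishes determine the landscape up to its unit and additive constants, however they were selected. For molecules with $n$ internal coordinates, identifiability sets in at an exact dataset size. This size exceeds the number of force-labelled structures needed for the same task by at most $n^2(n+3)/2$, independently of the size of the model. The results cover many-body polynomial potentials of sufficient degree, with or without cutoffs. The proof combines a monodromy theorem, which makes all stationary points interchangeable, with a degeneration of the model to Hermite polynomials.

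## 1 Introduction

At positive temperature, the distribution of a molecular system determines its energy through the Boltzmann law. Datasets such as QM9 [1] and GEOM [2] supply something much weaker: local minima, chosen by an enumeration procedure. Griesbacher et al. [3] therefore regard physical calibration as unavailable from these geometries. Their model, EBMol, learns a landscape with minima at the data and anchors all data energies near zero. Its energy nevertheless correlates with physical strain. This raises a basic question: how much of an energy landscape is determined by the positions of its minima?

Each relaxed structure imposes $3N-6$ force-balance equations on the energy of its $N$ atoms, but counting equations does not answer the question. The structures depend on the unknown energy, so they are not generic points, and a curator may pick the least informative ones. There are also natural models with exponentially many minima in which all minima together fail to determine the energy (Section 4.2).

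We show that one local condition on the model removes these obstacles. Barrier heights, vibrational frequencies and the relative energies of unseen isomers are then fixed by unlabelled geometries, up to a single unit of energy. We contribute the following:

- We prove that, for almost every energy in an $m$-parameter model, every dataset of $m-1$ suitable relaxed structures determines the landscape. The dataset may mix molecular sizes and may be chosen adversarially (Theorem 1).
- We prove that identifiability has an exact threshold in the dataset size. It exceeds the requirement for learning from force labels by at most a term that depends only on molecular size (Theorem 2).
- We verify the condition for invariant models containing enough two- and three-body polynomials, and show that exact zero-anchoring is incompatible with force balance within the model (Propositions 1 and 2).

## 2 Related work

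**Learning energies from molecular data.** Henderson's theorem [4] identifies a pair potential from thermal pair correlations. Denoising objectives [5] and Restoring Field Matching [3] use relaxed structures but prescribe an artificial force field around them. Linear many-body potentials [6, 7, 8] are normally fitted to energy and force labels. Torabi et al. [9] study recovery of the many-body terms from such labels.

**Inverse problems from stationarity.** Solving stationarity equations for an unknown objective is an established technique for amorphous solids [10] and in inverse optimization [11], and we claim no novelty for it. The closest physical uniqueness result is by Qi and Ranard [12]. They show that almost every local quantum Hamiltonian is determined by one eigenstate, provided one recoverable example exists, and they find such examples numerically. In algebraic geometry, a general form is determined up to scale by its Jacobian ideal [13], and Turatti [14] describes when a general tensor is determined by its singular tuples. These results treat particular families and use the whole ideal or all complex critical points. We treat arbitrary models satisfying a local condition and arbitrary subsets of the real minima.

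**Tools.** Our monodromy argument follows the scheme of Harris's uniform position theorem for curves [15], which combines double transitivity with a transposition. Passing to lowest-order terms, and the closure of the resulting space under differentiation at a generic point, are familiar from interpolation theory [16, 17]. Lemma 5 also uses combinatorial shifting [18]. Lemma 6 adapts the stationarity lemma for secant varieties of Ådlandsvik [19] and of Blomenhofer and Casarotti [20].

## 3 Method

### 3.1 Problem formulation

A structure $\mathbf x$ consists of a list of atom types and coordinates in $\mathbb R^{3N}$, where $N$ may vary. A model is an $m$-dimensional space $\mathcal F$ of energies

$$E_\theta(\mathbf x)=\sum_{k=1}^m\theta_k\,\phi_k(\mathbf x).$$

We assume that the features $\phi_k$ are semialgebraic in the coordinates. This allows polynomials and rational functions of distances and angle cosines, polynomial cutoffs, splines, and sums of such terms over atoms.

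The true energy is an unknown $E\in\mathcal F$, and we observe a finite set $S$ of its stationary points, without labels. The *force space* $U_{\mathbf x}\subset\mathcal F^*$ is spanned by the functionals $W\mapsto\partial_kW(\mathbf x)$. Structures with the same force space, such as rotated copies, impose the same equations and are counted once.

We call $\mathcal F$ *flexible* at $\mathbf x$ if, near $\mathbf x$, it can reproduce powers up to the fourth of each internal coordinate, together with enough bilinear couplings to connect all coordinates. Assumption 1 in Appendix A gives the definition. It holds whenever the model can fit an arbitrary quartic force field at $\mathbf x$, which one rank computation decides.

### 3.2 Learning with the force-balance objective

Let $A$ be the matrix with $A\theta=(\nabla E_\theta(\mathbf x))_{\mathbf x\in S}$. We minimize

$$\mathcal L(\theta)=\sum_{\mathbf x\in S}\|\nabla E_\theta(\mathbf x)\|^2=\|A\theta\|^2\qquad\text{subject to }\|\theta\|=1 .$$

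This is a singular value problem. Recovery is exact, up to scale, when $\ker A$ is the line through the true unit vector $\theta$.

In that case recovery is also stable. Let $\gamma>0$ be the smallest singular value of $A$ on $\theta^\perp$, and suppose noisy geometries produce $\tilde A$ with $\|\tilde A-A\|\le\delta$. The resulting minimizer satisfies $\|A\hat\theta\|\le\|\tilde A\hat\theta\|+\delta\le\|\tilde A\theta\|+\delta\le2\delta$. Hence $\sin\angle(\hat\theta,\theta)\le2\delta/\gamma$.

### 3.3 Analysis

Two results describe the kernel of $A$. Appendix A contains the formal statements and proofs. The first result applies to arbitrary datasets.

**Theorem 1 (Identifiability, informal).** *For almost every $E\in\mathcal F$, the following holds for every set $S$ of flexible stationary points. Around all but at most $m-2$ of the structures in $S$, every $W\in\mathcal F$ that is stationary on $S$ equals $cE+\mathrm{const}$.*

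For analytic features, the identity extends to all configurations with the same atoms. If no nonzero member of $\mathcal F$ is constant near a structure of $S$, then $|S|\ge m-1$ forces $W=cE$ on molecules of every size. Requiring minima to remain minima fixes the sign of $c$, and one nonzero energy difference fixes its value.

The second result gives the required number of structures more precisely. Fix a connected region on which the features are analytic, and regard energies modulo constants. For a subspace $\mathcal G$ of the model, define

$$\rho(\mathcal G)=\max_{\mathbf x}\dim\{\nabla W(\mathbf x):W\in\mathcal G\},\qquad \sigma=\max_{\mathcal G\ne0}\frac{\dim\mathcal G}{\rho(\mathcal G)}. \tag{1}$$

A structure with full force labels gives at most $\rho(\mathcal G)$ equations on $\mathcal G$. Learning from force labels therefore needs at least $\sigma$ structures, even if they can be placed freely.

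**Theorem 2 (Sample threshold, informal).** *Let the structures have $n$ internal coordinates. There is an integer $s^*$ with*

$$\sigma-1\le s^*\le\sigma+\tfrac12n^2(n+3)$$

*such that, for almost every $E$, a set of flexible stationary points in the region determines $E$ there, up to scale and shift, if and only if it has at least $s^*$ elements.*

The proofs move the parameters along complex loops. We show that such loops permute the complex stationary points arbitrarily, so the observed minima impose as many independent equations as any other stationary points. If one observed structure is redundant, all unobserved ones are redundant too. A separate argument shows that all complex stationary points together determine $E$.

## 4 Examples

### 4.1 Models that satisfy the assumption

Let $\chi$ be a semialgebraic cutoff that is analytic and nonzero on $(0,r_c)$ and zero beyond, with $r_c=\infty$ allowed. Write $r_e$ for the distance of an atom pair $e$, and $e\sim f$ for distinct pairs sharing an atom. Pairs with $r_e<r_c$ are *neighbors*.

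**Proposition 1.** *Suppose that the members of $\mathcal F$ are invariant under rigid motions and include*

$$\sum_e\chi(r_e)r_e^a,\qquad\sum_{(e,f):\,e\sim f}\chi(r_e)\chi(r_f)\,r_e^ar_f^b,\qquad 0\le a,b<5M .$$

*Let $\mathbf x$ have $N\ge3$ atoms, at most $M$ neighbor pairs, and no pair at distance $r_c$, and let the features be analytic near $\mathbf x$. Suppose that the neighbor distances are pairwise distinct and have Jacobian rank $n=3N-6$. Then:*

1. *$\mathcal F$ is flexible at $\mathbf x$.*
2. *Two such structures with different sets of neighbor distances have different force spaces.*
3. *A nonempty open set of energies in $\mathcal F$ has $2^n$ flexible local minima with distinct force spaces.*

Further many-body terms may be added freely. The smallest such model has $O(N^4)$ parameters when $M=\binom N2$, so part 3 shows that datasets of the size required by Theorem 1 exist for large $N$.

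For all polynomials of degree at most $D\ge4$ in $n$ internal coordinates, $\sigma=(m-1)/n$. Indeed, a subspace with $\rho(\mathcal G)=\rho$ restricts injectively to a generic affine $\rho$-plane, and $\big(\binom{\rho+D}{D}-1\big)/\rho$ increases with $\rho$. Each minimum is then asymptotically worth its full $n$ equations. At the other extreme, adding $K$ powers of one descriptor to a fixed flexible model gives $\sigma\ge K=m-O(1)$. The bound of Theorem 1 is therefore essentially optimal among bounds in terms of $m$ alone.

### 4.2 Failure without the assumption

For uncoupled force fields $\sum_iP_i(u_i)$ with quartic $P_i$, there can be $2^n$ minima, yet each $P_i$ can be rescaled separately. So couplings are needed. These energies also lie inside flexible models, so an exceptional null set is unavoidable.

Fitting arbitrary *harmonic* force fields is not sufficient either. Write $u=(u',u_n)$ with $n\ge2$, and consider the energies $P(u')+u_nQ(u')+cu_n^2$ with $\deg Q\le D$ and $\deg P\le2D$. For $c\ne0$, the function $(u_n+Q/2c)^2$ belongs to this model and is stationary wherever the energy is.

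### 4.3 Anchoring the data energies

**Proposition 2.** *For almost every $E\in\mathcal F$, flexible stationary points with distinct force spaces have distinct energies.*

Consequently, once Theorem 2 applies, a model energy that is stationary on $S$ and takes the same value at two of its structures is constant on the region. Within the model, exact zero-anchoring selects $c=0$, whereas the normalization in Section 3.2 retains the physical landscape.

## 5 Conclusion and limitations

**Contributions.** In flexible linear models, relaxed geometries generically determine the energy landscape up to scale and constants. No assumption on their frequencies is needed. For large models and fixed molecular size, exact force labels do not reduce the required number of structures to leading order.

**Limitations.** The true energy must be a generic member of the model being fitted. Some restriction of this kind is necessary, since $E+\|\nabla E\|^2$ is stationary wherever $E$ is. The results do not cover transcendental features or networks with trainable hidden layers, including EBMol itself. The degree in Proposition 1 is larger than those used in practice. We give no a priori lower bound on $\gamma$ and report no experiments.

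**Outlook.** Bounding $\gamma$ for chemically diverse data would show how accurately structures must be relaxed for recovery to be practical. A second open case is that of very large structures, where a single minimum supplies more equations than the model has parameters and flexibility cannot hold.

## References

[1] R. Ramakrishnan, P. O. Dral, M. Rupp, O. A. von Lilienfeld. Quantum chemistry structures and properties of 134 kilo molecules. *Sci. Data*, 2014.

[2] S. Axelrod, R. Gómez-Bombarelli. GEOM, energy-annotated molecular conformations for property prediction and molecular generation. *Sci. Data*, 2022.

[3] C. Griesbacher, L. Bogensperger, A. Habring, T. Pock. Generating physically consistent molecules with energy-based models. arXiv:2605.18381, 2026.

[4] R. L. Henderson. A uniqueness theorem for fluid pair correlation functions. *Phys. Lett. A*, 1974.

[5] S. Zaidi et al. Pre-training via denoising for molecular property prediction. *ICLR*, 2023.

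[6] B. J. Braams, J. M. Bowman. Permutationally invariant potential energy surfaces in high dimensionality. *Int. Rev. Phys. Chem.*, 2009.

[7] A. V. Shapeev. Moment tensor potentials: a class of systematically improvable interatomic potentials. *Multiscale Model. Simul.*, 2016.

[8] R. Drautz. Atomic cluster expansion for accurate and transferable interatomic potentials. *Phys. Rev. B*, 2019.

[9] T. Torabi, C. H. Ho, C. Ortner, R. N. Qiu. Recovering from averages: an inverse problem perspective on machine-learning interatomic potentials. arXiv:2611.26819, 2026.

[10] O. Gendelman, Y. G. Pollack, I. Procaccia. Determining the interparticle force laws in amorphous solids from a visual image. *Phys. Rev. E*, 2016.

[11] A. Keshavarz, Y. Wang, S. Boyd. Imputing a convex objective function. *IEEE Int. Symp. Intelligent Control*, 2011.

[12] X.-L. Qi, D. Ranard. Determining a local Hamiltonian from a single eigenstate. *Quantum*, 2019.

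[13] R. Donagi. Generic Torelli for projective hypersurfaces. *Compositio Math.*, 1983.

[14] E. Turatti. On tensors that are determined by their singular tuples. arXiv:2104.03686, 2021.

[15] J. Harris. The genus of space curves. *Math. Ann.*, 1980.

[16] C. de Boor, A. Ron. On multivariate polynomial interpolation. *Constr. Approx.*, 1990.

[17] S. Izumi. Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals. *Ann. Polon. Math.*, 2015.

[18] P. Erdős, C. Ko, R. Rado. Intersection theorems for systems of finite sets. *Quart. J. Math.*, 1961.

[19] B. Ådlandsvik. Joins and higher secant varieties. *Math. Scand.*, 1987.

[20] A. Taveira Blomenhofer, A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

[21] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

## A Proofs

The space of structures $\Omega$ is a countable disjoint union of open semialgebraic subsets of Euclidean spaces. The model $\mathcal F$ is an $m$-dimensional space of real functions that are semialgebraic on each piece. "Almost every" refers to Lebesgue measure on $\mathcal F$.

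**Assumption 1 (Flexibility at $\mathbf x$).** There is a semialgebraic analytic submersion $u$ from a neighborhood of $\mathbf x$ to $\mathbb R^n$, $n\ge1$, such that every $W\in\mathcal F$ is an analytic function of $u$ there. There is also a connected graph $G$ on $\{1,\dots,n\}$ with the following property. For every $a$ near $u(\mathbf x)$ and every monomial

$$q\in\{t_i,\ t_i^2,\ t_i^3,\ t_i^4:\ 1\le i\le n\}\cup\{t_it_j:\ ij\in G\},$$

some $W\in\mathcal F$ satisfies

$$W(a+t)=W(a)+q(t)+O(|t|^{\deg q+1}).\tag{F}$$

**Remark.** If the Taylor coefficients of orders one to four at $u(\mathbf x)$ can be prescribed freely, the same is true nearby, because surjectivity is an open condition. This gives the sufficient condition of Section 3.1.

A *dataset* for $E$ is a finite set of stationary points of $E$ that satisfy Assumption 1 and have pairwise distinct force spaces.

### A.1 Stationary points are interchangeable

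Put $V=\mathcal F\otimes\mathbb C$. Cover the flexible structures by countably many *charts*, that is, neighborhoods mapped by $u$ onto a ball $O\subset\mathbb R^n$ on which (F) holds.

Fix a chart. The graph over $O$ of a basis of $\mathcal F$ is a connected analytic semialgebraic manifold, so its Zariski closure in $\mathbb C^{n+m}$ is irreducible of dimension $n$ [21]. On a dense Zariski-open subset $X$ of this closure, $u$ gives local coordinates, and all $u$-derivatives of members of $V$ are regular functions. Solvability of (F) in $V$ is a constructible condition that holds on a Zariski-dense set. After shrinking $X$, it holds everywhere on $X$. To *test* an identity in $V^*$ on a monomial means to apply it to the corresponding function in (F).

For $x\in X$ and $v\in\mathbb C^n$, let $\tau(x,v)=\partial_v|_x\in V^*$ and $U_x=\tau(x,\mathbb C^n)$. Testing on the $t_i$ gives $\dim U_x=n$. We have

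$$d\tau(\dot x,\dot v)=\partial_{\dot v}+\partial_v\partial_{\dot x}.\tag{2}$$

If $\dot x\ne0$, testing on the $t_i^2$ shows that $\partial_v\partial_{\dot x}\notin U_x$ for some $v$. Thus $x\mapsto U_x$ is an immersion into the Grassmannian, on $X$ and likewise on $O$. Let $B$ be the closure of its image. This is an irreducible projective variety of dimension $n$, and by continuity it contains the complexified force space of every structure in the chart. Shrinking $X$ again, we make $X\to B$ a local isomorphism onto a smooth Zariski-open subset. Define

$$T=\bigcup_{U\in B}U\subset V^*,\qquad I=\{(E,U)\in V\times B:\ E\in U^\perp\}.$$

The set $T$ is closed and irreducible, of dimension at most $2n$. The variety $I$ is a vector bundle over $B$, so it is irreducible of dimension $m$, and its projection to $V$ is proper. Write $C_B(E)$ for the fiber over $E$.

At $(E,U_x)$ this projection is a local isomorphism exactly when $x$ is a nondegenerate stationary point of $E$. Such pairs exist by (F). Hence, over a dense Zariski-open set $V^\circ\subset V$, the projection is a finite unramified covering whose points all come from nondegenerate stationary points in $X$. We shrink $V^\circ$ whenever needed. Loops in $V^\circ$ permute $C_B(E)$, and these permutations form the *monodromy group*.

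**Lemma 1.**

1. *If $v\ne0$ and $J=\{i:v_i=0\}$, then $\dim\ker d\tau_{(x,v)}\le\max(|J|-1,0)$. In particular, $\dim T=2n$.*
2. *There is a dense Zariski-open $T^\circ\subset T$ whose elements have the form $\ell=\tau(x,v)$ with all $v_i\ne0$, such that every linear subspace of $T$ containing $\ell$ lies in $U_x$. In particular, $U_x$ is the only member of $B$ containing $\ell$.*

*Proof.* Suppose that (2) vanishes. Then $\dot x$ determines $\dot v$, and testing on $t_i^2$ gives $\dot x_i=0$ for $i\notin J$. If $J\ne\emptyset$, the connected graph $G$ has an edge $ij$ with $i\notin J$ and $j\in J$. Testing on $t_it_j$ gives $\dot x_j=0$. This proves part 1.

Choose $T^\circ$ inside the smooth locus of $T$ and inside the dense constructible set $\tau(\{v_1\cdots v_n\ne0\})$. By part 1, $\tau$ is a local isomorphism onto $T$ at the corresponding points $(x,v)$. A line $\ell+\varepsilon\ell'$ contained in $T$ therefore lifts to a curve $(x(\varepsilon),v(\varepsilon))$. Testing on $t_i^3$ at $x$ gives $3v_i\dot x_i^2\varepsilon^2+O(\varepsilon^3)$, which must be affine in $\varepsilon$. So $\dot x=0$, and $\ell'=\partial_{\dot v}\in U_x$. ∎

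**Lemma 2.** *The monodromy group is transitive on ordered pairs of distinct members of $C_B(E)$.*

*Proof.* We claim that, after shrinking $V^\circ$, distinct members of $C_B(E)$ intersect trivially. Otherwise there are holomorphic branches of nondegenerate stationary points $x(E),x'(E)$ on a ball in $V$, with $U_x\ne U_{x'}$ and with $\dim(U_x\cap U_{x'})=e\ge1$ constant.

The derivative of $x(E)$ in direction $W$ is $-(\nabla^2E(x))^{-1}\nabla W(x)$. So $E\mapsto(x,x')$ has constant rank $2n-e$, and locally its image is a connected manifold of that dimension. Over this image, the solutions of $\tau(x,v)=\tau(x',v')$ form a vector bundle $Z$ of total dimension $2n$.

Let $J$ be the set of $i$ with $v_i\equiv0$ on $Z$, and define $J'$ likewise for $v'$. Choose a point of $Z$ at which all other coordinates of $v$ and $v'$ are nonzero. Since $e\ge1$, both vectors are nonzero there. The projection from $Z$ to $(x,v)$ lands in a manifold of dimension $2n-|J|$, so the kernel of its differential has dimension at least $|J|$. This kernel embeds in $\ker d\tau_{(x',v')}$. Lemma 1 and symmetry give

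$$|J|\le\max(|J'|-1,0),\qquad|J'|\le\max(|J|-1,0).$$

Hence $J=J'=\emptyset$, and the projection is a local isomorphism. Some element of $T^\circ$ then lies in two different members of $B$, contradicting Lemma 1. This proves the claim.

The triples $(E,U,U')$ with $E\in V^\circ$ and $U\ne U'$ in $C_B(E)$ now form a Zariski-open subset of a vector bundle over $\{(U,U')\in B^2:U\cap U'=0\}$. This space is irreducible, hence connected, which is the asserted transitivity. ∎

**Lemma 3 (Uniform position).** *Let $B_1,\dots,B_k$ be distinct varieties arising from charts. Their joint monodromy group is the product of the full symmetric groups on the sets $C_{B_j}(E)$. Consequently, for $E$ in a dense Zariski-open set, the dimension of the span of $s_1$ members of $C_{B_1}(E)$, …, $s_k$ members of $C_{B_k}(E)$ depends only on $s_1,\dots,s_k$.*

*Proof.* Order the varieties by nonincreasing dimension, and fix $j$. We construct a loop that acts as a transposition for $B_j$ and trivially for every $B_l$ with $l>j$.

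For $l>j$ we have $T_j\not\subset T_l$. Otherwise the two would be equal by dimension, and Lemma 1 would give $B_j=B_l$. Choose $\ell=\tau(x,v)\in T_j^\circ$ outside all these $T_l$. By (F), some $E_0$ is stationary at $x$ with quadratic part

$$\sum_{ii'\in G}(t_i/v_i-t_{i'}/v_{i'})^2 .$$

This is a rescaled graph Laplacian, so its kernel is $\mathbb Cv$. Adding a multiple of the function with leading term $t_1^3$, we arrange that $\partial_v^3E_0(x)\ne0$.

For $E$ near $E_0$, solve the $n-1$ nondegenerate stationarity equations and apply Weierstrass preparation to the remaining one. The stationary points near $x$ then correspond to the roots of $\zeta^2=\beta(E)$, where $d\beta(E_0)$ is a nonzero multiple of $\ell$. The smooth hypersurface $\Delta=\{\beta=0\}$ lies outside $V^\circ$, so it is a piece of an algebraic hypersurface. The preceding properties persist along $\Delta$, so we may take $E_0$ to be a general point of it. A small loop around $\Delta$ exchanges the two roots.

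It remains to show that the loop fixes all other sheets for $l\ge j$. Replace $B_l$ by its normalization and $I_l$ by the pulled-back bundle. This does not change the covering over $V^\circ$, and the singular locus of $I_l$ now has codimension at least two. Since $E_0$ is general in $\Delta$, its fiber consists of finitely many smooth points of $I_l$, near each of which the reduced preimage of $\Delta$ maps locally isomorphically to $\Delta$.

At such a point, with associated subspace $U$, the image of the differential of $I_l\to V$ contains both $\ker\ell$ and $U^\perp$. The map is therefore a local isomorphism unless $\ell\in U$. By the choice of $\ell$, this happens only for $l=j$ at the single point $U_x$. Properness ensures that every sheet near $E_0$ is accounted for. The loop acts as required.

By Lemma 2, the conjugates of the loop for $j=1$ generate the full symmetric group in the first factor alone. Inductively, we cancel the action of the $j$th loop on the earlier factors and obtain the $j$th symmetric group in the same way.

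For fixed $s_1,\dots,s_k$, the ordered choices of members thus form a connected covering of $V^\circ$, which is an irreducible variety of dimension $m$. The dimension of the span is constant outside a proper subvariety, whose image is not dense in $V$. There are only finitely many choices of $s_1,\dots,s_k$, which proves the last assertion. ∎

### A.2 All stationary points together determine the energy

Call a finite-dimensional space $\mathcal G\ni1$ of holomorphic functions *identifiable* if some $E\in\mathcal G$ has a finite set of nondegenerate stationary points on which only the members of $\operatorname{span}(1,E)$ are stationary.

This property is invariant under coordinate changes. It is also open: if bases of spaces $\mathcal G_\varepsilon\ni1$ converge locally uniformly to a basis of an identifiable space, then $\mathcal G_\varepsilon$ is identifiable for small $\varepsilon$. Indeed, nondegenerate stationary points persist, and the rank of the stationarity equations cannot drop.

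For a finite set $\Lambda\subset\mathbb N^n$, put $\mathcal P_\Lambda=\operatorname{span}\{u^b:b\in\Lambda\}$. Let $D_i$ be the largest exponent with $u_i^{D_i}\in\mathcal P_\Lambda$. Call $\Lambda$ *admissible* if it is closed under lowering exponents, all $D_i\ge4$, and the graph of pairs $ij$ with $u_iu_j\in\mathcal P_\Lambda$ is connected.

Call a pair $i\ne j$ *full* if $\mathcal P_\Lambda$ contains every monomial in $u_i,u_j$ of degree at most $\min(D_i,D_j)$, and some monomial in $u_i,u_j$ of degree greater than $\max(D_i,D_j)$.

**Lemma 4.** *If $\Lambda$ is admissible and has no full pair, then $\mathcal P_\Lambda$ is identifiable.*

*Proof.* Since $\Lambda$ is closed under lowering and no pair is full, for $i\ne j$:

- (a) $u_i^{D_i-1}u_j^{D_j-1}\notin\mathcal P_\Lambda$;
- (b) $u_i^{D_i}u_j^{D_j-2}$ and $u_i^{D_i-2}u_j^{D_j}$ are not both in $\mathcal P_\Lambda$.

Using the probabilists' Hermite polynomials, put

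$$P_i=\mathrm{He}_{D_i}(u_i),\qquad Q_i=\mathrm{He}_{D_i-1}(u_i),\qquad\bar P_i=-(D_i-1)\,\mathrm{He}_{D_i-2}(u_i).$$

Then $P_i'=D_iQ_i$ and $P_i=\bar P_i+u_iQ_i$. The polynomial $Q_i$ has a set $R_i$ of $D_i-1$ simple roots. Since $\deg\bar P_i=D_i-2\ge2$, the functions $1,u_i,P_i$ are linearly independent on $R_i$.

The stationary points of $E_0=\sum_iP_i$ are nondegenerate and form the grid $R=\prod_iR_i$. An *$i$-line* is a line through a grid point in direction $u_i$. Comparing degrees gives the following fact.

($*$) If $W\in\mathcal P_\Lambda$ and $\partial_iW=0$ on $R$, then $W$ lies in $\operatorname{span}(1,P_i)$ on every $i$-line.

*Step 1: a function $W\in\mathcal P_\Lambda$ stationary on $R$ lies in $\operatorname{span}(1,P_1,\dots,P_n)$.* By ($*$), the restriction of $W$ to $R$ lies in $\bigotimes_i\operatorname{span}(1,P_i)$. So

$$W=\sum_{J\subset\{1,\dots,n\}}c_J\prod_{j\in J}P_j$$

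on $R$. Using ($*$) again, this identity holds on all $i$-lines, for every $i$. Products $Q_jQ_l$ with $j\ne l$ vanish on these lines. There, $\prod_{j\in J}P_j$ therefore agrees with

$$\hat P_J=\prod_{j\in J}\bar P_j+\sum_{i\in J}u_iQ_i\prod_{j\in J\setminus\{i\}}\bar P_j .$$

By (a), the difference $W-\sum_Jc_J\hat P_J$ has the form $w+\sum_iQ_i\,(g_i+u_ih_i)$. Here $w,g_i,h_i$ have degree at most $D_j-2$ in each $u_j$, and $g_i,h_i$ do not involve $u_i$. Vanishing on $R$ gives $w=0$. Vanishing on the $i$-lines then gives $g_i=h_i=0$. Thus $W=\sum_Jc_J\hat P_J$ identically.

Take an inclusion-maximal $J$ with $c_J\ne0$. For each $i\in J$, the monomial $u_i^{D_i}\prod_{j\in J\setminus\{i\}}u_j^{D_j-2}$ occurs in $\hat P_J$ and in no other term of the sum. It therefore lies in $\mathcal P_\Lambda$. If $|J|\ge2$, lowering exponents contradicts (b). This completes Step 1.

*Step 2: a small coupling fixes the relative scales.* Let $g=\sum u_iu_j$, summed over the edges of the graph of $\Lambda$, and let $E_\varepsilon=E_0+\varepsilon g$. Each grid point moves to a nondegenerate stationary point $\xi(\varepsilon)$, with $\dot\xi_i(0)=-\partial_ig/P_i''$.

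Suppose that $\mathcal P_\Lambda$ is not identifiable, and fix a complement of $\operatorname{span}(1,E_0)$. For every small $\varepsilon$, this complement contains a nonzero function stationary at all points $\xi(\varepsilon)$. These are linear equations with holomorphic coefficients. Cramer's rule and division by a power of $\varepsilon$ give a holomorphic solution $W_0+\varepsilon W_1+\cdots$ in the complement, with $W_0\ne0$.

By Step 1, $W_0=c_0+\sum_ic_iP_i$. Differentiating the stationarity equations at $\varepsilon=0$ gives $\partial_i(W_1-c_ig)=0$ on $R$.

Choose a functional $\psi_i$ on functions on $R_i$ with $\psi_i(1)=\psi_i(P_i)=0$ and $\psi_i(u_i)=1$. For an edge $ij$, fix the other coordinates at grid values and apply $\psi_i\otimes\psi_j$. By ($*$), this functional annihilates both $W_1-c_ig$ and $W_1-c_jg$, while its value on $g$ is $1$. Hence $c_i=c_j$. By connectivity, $W_0\in\operatorname{span}(1,E_0)$, a contradiction. ∎

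**Lemma 5.** *Fix a chart with variety $B$. For $E$ in a dense Zariski-open subset of $V$, every $W\in V$ annihilated by all members of $C_B(E)$ equals $cE+\mathrm{const}$ on the chart.*

*Proof.* We first show that $\mathcal P_\Lambda$ is identifiable for every admissible $\Lambda$. Suppose that $i,j$ is a full pair with $D_i\ge D_j$. Group the monomials by their exponents outside $\{i,j\}$ and by their total degree $d$ in $u_i,u_j$. Apart from a common factor, a group consists of $u_i^{d-b}u_j^b$ for $k$ distinct values of $b$.

Substitute $u_j\mapsto u_i+\varepsilon u_j$. The $k\times k$ matrix with entries $\binom bl$, $0\le l<k$, is invertible by the Vandermonde determinant. So, as $\varepsilon\to0$, the span of the group converges to the span of $u_i^{d-l}u_j^l$ for $0\le l<k$. The whole space converges to some $\mathcal P_{\Lambda'}$ with $|\Lambda'|=|\Lambda|$.

Closure under differentiation survives linear substitutions and limits, so $\Lambda'$ is closed under lowering. By fullness, $D_i$ increases and no other $D_l$ decreases. The edge $ij$ remains, and an edge $jl$ can disappear only by becoming $il$. Thus $\Lambda'$ is admissible. Since $\sum_lD_l<|\Lambda|$, finitely many such steps lead to a set with no full pair. Lemma 4 and openness show that $\mathcal P_\Lambda$ is identifiable.

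Now let $\mathcal G$ be spanned by $1$ and the restrictions of $V$ to a coordinate ball in $X$. Choose rationally independent weights $\omega_i\in(1,5/4)$, and order exponents $b$ by $\omega\cdot b$. Center the coordinates at a point where, for every $b$, the functionals $\{\partial^{b'}:b'\preceq b\}$ have their maximal rank on $\mathcal G$. This excludes only countably many proper analytic subsets. Let $\Lambda$ be the set of lowest exponents of nonzero members of $\mathcal G$.

An exponent $b$ lies outside $\Lambda$ exactly when $\partial^b$ is a combination of earlier derivatives on $\mathcal G$. By maximality of the ranks, such a relation holds near the center with holomorphic coefficients. Differentiating it shows that $b+e_i\notin\Lambda$. Thus $\Lambda$ is closed under lowering. By (F) and the choice of weights, $\mathcal P_\Lambda$ contains every $u_i^4$, and $u_iu_j$ for $ij\in G$. So $\Lambda$ is admissible.

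Take a basis $(f_b)_{b\in\Lambda}$ of $\mathcal G$ with lowest terms $u^b$. Then

$$\varepsilon^{-\omega\cdot b}f_b(\varepsilon^{\omega_1}u_1,\dots,\varepsilon^{\omega_n}u_n)\longrightarrow u^b$$

locally uniformly, so $\mathcal G$ is identifiable. The assertion of the lemma therefore holds on a nonempty Euclidean-open set of $E$. It is a statement about the dimension of the span of $C_B(E)$, so Lemma 3 extends it to a dense Zariski-open set. ∎

### A.3 Identifiability

**Theorem 1 (Identifiability).** *For almost every $E\in\mathcal F$ and every dataset $S$ for $E$, all but at most $m-2$ structures $\mathbf x\in S$ have the following property: every $W\in\mathcal F$ that is stationary on $S$ equals $cE+\mathrm{const}$ near $\mathbf x$, for some $c\in\mathbb R$.*

*Proof.* There are countably many finite families of charts. Almost every real $E$ is therefore nonzero and satisfies Lemmas 3 and 5 for all of them. Fix such an $E$, and assign to each structure of $S$ the variety of a chart containing it.

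Suppose that $U_{\mathbf x}$ lies in $L=\sum_{\mathbf x'\in S\setminus\{\mathbf x\}}U_{\mathbf x'}$, and let $B$ be the variety of $\mathbf x$. Take any $U\in C_B(E)$ that is not already a force space of $S$. By Lemma 3, replacing $U_{\mathbf x}$ by $U$ does not change the dimension of the complex span. So $U\subset L\otimes\mathbb C$. Every $W$ stationary on $S$ is thus annihilated by all of $C_B(E)$, and Lemma 5 shows that $\mathbf x$ has the stated property.

Now suppose that $p\ge1$ structures lack the property. None of their force spaces lies in the sum of the others, so $\dim\sum_{\mathbf x\in S}U_{\mathbf x}\ge p$. The annihilator of this sum contains $E$ and a function not proportional to $E$. Hence $p\le m-2$. ∎

### A.4 The sample threshold

Let $\Omega'\subset\Omega$ be a connected open set on which all members of $\mathcal F$ are analytic. Suppose that it contains a flexible structure with $n$ internal coordinates. Let $\mathcal G_0$ be the space of restrictions to $\Omega'$ modulo constants, with dimension $m'$. Define $\rho$ and $\sigma$ by (1), and put $h=n+\binom{n+1}2$. We work in the coordinates of a real chart inside $\Omega'$. Tuples of points are *general* if they avoid the null sets on which the ranks under consideration drop.

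We use a filtration of Harder–Narasimhan type. Given $\mathcal G_j\ne0$, write $\rho_j=\rho(\mathcal G_j)$, and choose $\mathcal G_{j+1}\subset\mathcal G_j$ with $\rho_{j+1}<\rho_j$ so as to minimize

$$\sigma_j=\frac{\dim\mathcal G_j-\dim\mathcal G_{j+1}}{\rho_j-\rho_{j+1}}.$$

The process starts with $\rho_0=n$ and ends with $\mathcal G_k=0$. The corresponding quotient for $\mathcal G_{j+2}\subset\mathcal G_j$ is a weighted mean of $\sigma_j$ and $\sigma_{j+1}$, and it is at least $\sigma_j$. Therefore $\sigma_0\le\dots\le\sigma_{k-1}\le\sigma$. Set $p_j=\max(1,\lfloor\sigma_j\rfloor-h+1)$.

**Lemma 6.** *Fix $j$. Within $\mathcal G_j^*$, let $U_x$ be the span of the first derivatives at $x$, and $U_x^{(2)}$ the span of the first and second derivatives. For general $x_1,\dots,x_{p_j}$ and every $i$, the sum $U^{(2)}_{x_i}+\sum_{l\ne i}U_{x_l}$ is direct.*

*Proof.* We may assume $p_j\ge2$. For general points, define the nondecreasing sequences

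$$\kappa(s)=\dim\Big(U_x\cap\sum_{l\le s}U_{x_l}\Big),\qquad\lambda(s)=\dim\Big(U^{(2)}_x\cap\sum_{l\le s}U_{x_l}\Big).$$

Put $q=\lfloor\sigma_j\rfloor-n$. We claim that $\kappa(q)=0$. Otherwise, since $\kappa\le n$, there is $s\le q+n-1<\sigma_j$ with $\kappa(s)=\kappa(s+1)=:\kappa>0$. Fix general $x_1,\dots,x_s$ and consider

$$K_i(x)=U_{x_i}\cap\Big(U_x+\sum_{l\ne i}U_{x_l}\Big).$$

Adding $U_{x'}$ inside the bracket, for another general point $x'$, does not increase the dimension. So $K_i(x)=K_i(x')=:K_i$ does not depend on the general point $x$.

If an element of $U_x$ is written as $\sum_i\ell_i$ with $\ell_i\in U_{x_i}$, then each $\ell_i$ lies in $K_i$. Thus $K=\sum_iK_i$ meets the general $U_x$ in dimension at least $\kappa$. The subspace $K^\perp\subset\mathcal G_j$ has codimension at most $s\kappa$ and satisfies $\rho(K^\perp)\le\rho_j-\kappa$. Minimality gives $\sigma_j\le s$, a contradiction.

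Hence $q+1$ general spaces $U_x$ are independent, and $\lambda(q)\le\dim(U_x^{(2)}/U_x)\le\binom{n+1}2$.

Suppose that $\lambda(s)=\lambda(s+1)$ with $s<q$. Then $U_x^{(2)}\cap\sum_{l\le s+1}U_{x_l}$ lies in every sum that omits one of the $s+1$ terms. By independence it is zero. So $\lambda$ increases strictly from its first positive value up to $q$. It follows that $\lambda(s)=0$ for $s\le q-\binom{n+1}2=p_j-1$. ∎

**Theorem 2 (Sample threshold).** *There is an integer $s^*$ with $\sigma-1\le s^*\le\sigma+n^2(n+3)/2$ such that, for almost every $E\in\mathcal F$ and every dataset $S\subset\Omega'$ for $E$, the following are equivalent:*

1. *$|S|\ge s^*$.*
2. *Every $W\in\mathcal F$ that is stationary on $S$ equals $cE+\mathrm{const}$ on $\Omega'$.*

*Proof.* A homogeneous polynomial relation among the Plücker coordinates of $U_{\mathbf x}$ extends from an open set to $\Omega'$ by analyticity. So all charts in $\Omega'$ give the same variety $B$.

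Let $r(s)$ be the dimension of the span of $s$ members of $C_B(E)$, as in Lemma 3. By Lemma 5, its final value is $m'-1$. Let $s^*$ be the least $s$ attaining this value. The equivalence follows. If $r(s+1)=r(s)$, then every member lies in the span of any $s$ members. Hence $r$ increases strictly until $s^*$.

For any $\mathcal G\subset\mathcal G_0$, each member of $B$ imposes at most $\rho(\mathcal G)$ equations on $\mathcal G$. Thus $s^*\rho(\mathcal G)\ge\dim\mathcal G-1$, which gives the lower bound.

For the upper bound, we construct an energy with at most $\sigma$ nondegenerate stationary points whose force spaces span dimension at least $m'-nh$. This property persists under perturbation. It therefore gives $r(s)\ge m'-nh$ for some $s\le\sigma$, and strict growth yields $s^*\le\sigma+nh$.

By the constant rank theorem, on a smaller open set there are coordinates in which each $\mathcal G_j$ has rank $\rho_j$ and depends only on the first $\rho_j$ coordinates, denoted $\pi_j(x)$. Call a stationary point *strongly nondegenerate* if all lower-right principal minors of its Hessian, including the determinant, are nonzero. Start with a general point $x_1$ and an energy $E$ that is stationary there with positive definite Hessian. Such an energy exists by (F).

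For $j=0,\dots,k-1$, we enlarge the list of strongly nondegenerate stationary points to length $p_j$. Near $x_1$, the equations $\partial_lE=0$ for $l>\rho_j$ define a graph over a neighborhood of $\pi_j(x_1)$. Choose the new points on this graph, drawing their images under $\pi_j$ independently and uniformly from a small ball around $\pi_j(x_1)$. The $\pi_j$-images of all points chosen so far are then almost surely general, so Lemma 6 applies.

For each new $x_i$, a small $g_i\in\mathcal G_j$ cancels the remaining components of $\nabla E(x_i)$. If the ball is small enough, $x_i$ is a strongly nondegenerate stationary point of $E+g_i$. For the old points, put $g_i=0$.

By Lemma 6, the affine space of $g\in\mathcal G_j$ that make $E+g$ stationary at all $p_j$ points is nonempty. For each $i$, it also contains an element with the same Hessian as $g_i$ at $x_i$. Every required minor is thus a nonzero polynomial on this affine space. Replace $E$ by $E+g$ for a $g$ at which none of them vanishes.

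The final list has $p_{k-1}\le\sigma$ points. For each $j$, the functionals $\partial_l|_{x_i}$ with $i\le p_j$ and $\rho_{j+1}<l\le\rho_j$ are independent on $\mathcal G_j$ and vanish on $\mathcal G_{j+1}$. Taken over all $j$, they are therefore independent. Their number is

$$\sum_jp_j(\rho_j-\rho_{j+1})\ \ge\ \sum_j(\sigma_j-h)(\rho_j-\rho_{j+1})=m'-nh .$$

This completes the construction. ∎

### A.5 Proofs for Section 4

*Proof of Proposition 1.* Choose as $u$ any $n$ neighbor distances with independent differentials. Near $\mathbf x$, the fibers of $u$ are the six-dimensional orbits of rigid motions, so all energies are analytic functions of $u$. The chosen pairs connect all atoms. Otherwise, translating one component toward another would preserve $u$ without being a rigid motion. The graph $G$ joining chosen pairs that share an atom is therefore connected.

Fix a nearby structure, with distinct neighbor distances $a_e$, and write $t_i=u_i-a_i$. For $1\le k\le4$, Hermite interpolation gives a function $f_{i,k}$, equal to $\chi$ times a polynomial of degree less than $5M$, that agrees with $(r-a_i)^k$ through order four at $a_i$ and vanishes through order four at every other $a_e$. Then

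$$\sum_ef_{i,k}(r_e)=t_i^k+O(|t|^5),\qquad\sum_{e\sim e'}f_{i,1}(r_e)f_{j,1}(r_{e'})=t_it_j+O(|t|^5)\quad(ij\in G).$$

This proves part 1.

For part 2, take a neighbor distance that occurs in only one of the two structures. Interpolate a pair function with derivative one there and derivative zero at all other neighbor distances of both. Its energy is stationary at exactly one of the structures.

For part 3, let $E=\sum_i\sum_e(f_{i,4}-2\varepsilon^2f_{i,2})(r_e)$. As $\varepsilon\to0$, the function $\varepsilon^{-4}E(a+\varepsilon t)$ converges with its derivatives to $\sum_i(t_i^4-2t_i^2)$, which has $2^n$ nondegenerate minima. These persist for small $\varepsilon$ and under small changes of $E$. Their force spaces are distinct because $u\mapsto U_u$ is an immersion, hence locally injective. ∎

*Proof of Proposition 2.* The map $W\mapsto\nabla_uW(a)$ is onto at every point of a chart. By Sard's theorem, for almost every $E$ all flexible stationary points are nondegenerate in $u$. Pairs of them with distinct force spaces are covered by countably many analytic branches $x(E),x'(E)$ on which the force spaces stay distinct.

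On such a branch, the function $E\mapsto E(x(E))-E(x'(E))$ has differential $W\mapsto W(x)-W(x')$. If it vanished on a set of positive measure, it would vanish identically. The feature vectors at $x(E)$ and $x'(E)$ would then agree throughout the branch. Both $x(E)$ and $x'(E)$ are submersions, so differentiating this identity gives $U_x=U_{x'}$, a contradiction. ∎
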